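# Accelerating the inexact Uzawa iteration by variable relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the inexact Uzawa iteration can be made by varying its two scalar relaxation parameters, for symmetric saddle-point problems whose leading block and Schur complement are positive definite. We give a rule for the parameters that converges for all symmetric positive definite preconditioners, without scaling or spectral information. It reduces the error by a factor $\varepsilon$ in $O(\mathcal N\log(2\kappa_1K/\varepsilon))$ iterations, where $\mathcal N=K^{1/2}+\kappa_1^{1/2}K^{1/4}$. Here $\kappa_1$ and $\kappa_2$ are the condition numbers of the preconditioned leading block and approximate Schur complement, and $K\in[\kappa_2,\kappa_1\kappa_2]$ is a joint condition number of the exact and approximate Schur complements. The bound of Hu and Zou has order $\kappa_1^2\kappa_2$ and needs a scaled preconditioner. We also prove that, for prescribed $\kappa_1,K\ge2$ and unrestricted dimension, the order $\mathcal N$ is the best possible among nonnegative parameters, adaptive or not, provided the primal parameter never exceeds the reciprocal of the smallest eigenvalue of the preconditioned leading block.

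**Key words.** saddle-point problem, inexact Uzawa method, variable relaxation, Chebyshev parameters, lower bound

**AMS subject classifications.** 65F10, 65N22

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix}A&B\\B^t&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in which $A\in R^{n\times n}$ is symmetric positive definite (SPD) and $B\in R^{n\times m}$ has rank $m$. Such systems come from mixed finite element methods and from minimization under linear constraints.

Let $\hat A$ and $\hat C$ be SPD preconditioners for $A$ and for the Schur complement $C=B^tA^{-1}B$, and put $H=B^t\hat A^{-1}B$. For an SPD matrix $G$ we write $\|v\|_G^2=(Gv,v)$. The inexact Uzawa iteration with relaxation parameters $\omega_i,\tau_i$ is

$$x_{i+1}=x_i+\omega_i\hat A^{-1}(f-Ax_i-By_i),\tag{1.2}$$

$$y_{i+1}=y_i+\tau_i\hat C^{-1}(B^tx_{i+1}-g).\tag{1.3}$$

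Denote by $\lambda$ and $\Lambda$ the smallest and largest eigenvalues of $\hat A^{-1}A$, and set

$$\mu=\lambda_{\max}(\hat C^{-1}H),\qquad \nu=\lambda_{\min}(\hat C^{-1}C),$$

$$\kappa_1=\frac{\Lambda}{\lambda},\qquad \kappa_2=\operatorname{cond}(\hat C^{-1}H),\qquad K=\frac{\mu}{\lambda\nu}.$$

The last three numbers do not depend on the scalings of $\hat A$ and $\hat C$. From $\lambda C\le H\le\Lambda C$ we get

$$\kappa_2\le K\le\kappa_1\min\{\kappa_2,\operatorname{cond}(\hat C^{-1}C)\}.\tag{1.4}$$

By the *order* of a convergence bound we mean the coefficient of $\log(1/\varepsilon)$ in the number of iterations needed to reduce the error by a factor $\varepsilon$.

Stationary methods of this type are analyzed in [1], [3], [4], [16] under conditions on the scaling or accuracy of the preconditioners. Hu and Zou [5] introduced computable variable parameters and thereby removed all conditions on $\hat C$. Their main result [5, Theorem 2.1] assumes $\hat A\le A$ and gives a contraction factor $\rho_0$ with $1-\rho_0\le1/(\kappa_1^2\kappa_2)$, so its order is at best $\kappa_1^2\kappa_2$. Ito, Xiang, and Zou [10] replaced the scaling assumption by a condition on a damping factor, which again involves spectral data. Variants with nonlinear inner solvers are treated in [6], [7].

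Faster methods are known outside the class (1.2)–(1.3). Salim, Condat, Kovalev, and Richtárik [12] use momentum and spectral bounds to reach the order $\sqrt{\kappa_1\kappa_2}$, which is optimal for first-order methods. Shugart and Altschuler [13] accelerate simultaneous gradient descent-ascent by means of negative steps. For a single SPD system, Young [15] showed that variable relaxation parameters alone give the Chebyshev rate. We ask what such parameters can achieve in (1.2)–(1.3).

The answer involves the number

$$\mathcal N=K^{1/2}+\kappa_1^{1/2}K^{1/4}\le(\kappa_1\kappa_2)^{1/2}+\kappa_1^{3/4}\kappa_2^{1/4}.\tag{1.5}$$

We construct parameters that attain the order $\mathcal N$ for arbitrary SPD preconditioners, with no a priori estimates. We then show that, for prescribed $\kappa_1,K\ge2$ and unrestricted dimension, no parameters satisfying

$$0\le\omega_i\le1/\lambda,\qquad \tau_i\ge0\tag{1.6}$$

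have a better worst-case order. Condition (1.6) holds for our parameters and for those of [5], where $1/\omega_i$ is a Rayleigh quotient. For example, when $\kappa_2$ is bounded, the order $\kappa_1^2$ of [5] drops to at most $\kappa_1^{3/4}$, whereas any constant $\omega_i$ has worst-case order at least $\kappa_1$.

Section 2 presents the algorithm and the two theorems. The convergence estimate is proved in section 3 and the lower bound in section 4.

## 2. Algorithm and main results

We first motivate the choice of parameters. With $\omega_i\equiv h$ and $\tau_i\equiv\tau$, the iteration is a leapfrog scheme for a damped oscillator. Stability requires $\tau h\mu$ to be bounded, and one then expects decay rates of about $h\lambda$ and $\tau\nu$ per step. These balance at $h\approx1/(\lambda\sqrt K)$, where both are about $K^{-1/2}$.

A single step of this length is unstable if $h\Lambda>2$. As in stabilized Runge–Kutta methods [14], however, about $1+\sqrt{h\Lambda}$ Chebyshev steps cover the same length stably. This suggests the order $\sqrt K(1+\sqrt{h\Lambda})\approx\mathcal N$. The unknown quantities $\lambda$, $\Lambda$, $\mu$, and $\sqrt K$ will be replaced by estimates $\tilde\lambda$, $\tilde\Lambda$, $\tilde\mu$, and $\ell$, which are corrected by backtracking.

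**Algorithm 2.1.** Given $x_0,y_0$, take any nonzero $r\in R^n$ and $d\in R^m$, and put

$$\tilde\lambda=\tilde\Lambda=\frac{\|\hat A^{-1}r\|_A^2}{(r,\hat A^{-1}r)},\qquad \tilde\mu=\frac{\|\hat C^{-1}d\|_H^2}{(d,\hat C^{-1}d)},\qquad \ell=2.$$

Repeat the following three steps, which form a *stage*.

*Step 1.* Set $h=1/(\ell\tilde\lambda)$ and $\tau=1/(3h\tilde\mu)$. Let $k$ be the least odd positive integer with $L:=2k(k+1)/(3h)\ge\tilde\Lambda$, and put

$$t_j=L\sin^2\frac{j\pi}{2k+1},\qquad j=1,\dots,k.$$

A *cycle* consists of $k$ iterations (1.2)–(1.3) with $\omega_i=1/t_k,\dots,1/t_1$, in this order. The parameter $\tau_i$ is $0$ in the first $k-1$ of them and $\tau$ in the last.

*Step 2.* Starting from the current iterate $(u_0,v_0)$, perform $\ell+1$ cycles. Let $(u_j,v_j)$ be the result of $j$ cycles, and write

$$f_j=f-Au_j-Bv_j,\quad g_j=B^tu_j-g,\quad s_j=u_{j+1}-u_j,\quad z_j=s_{j-1}+s_j,$$

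$$E_j=(f_j,s_j)-\tfrac12\|s_j\|_A^2+\tau(g_j,\hat C^{-1}g_{j+1}).$$

*Step 3.* Check the following tests in order.

| Test | Condition | Action on failure |
|---|---|---|
| (T1) | $\max\{\Vert s_j\Vert_A^2,\ h^{-1}\Vert s_j\Vert_{\hat A}^2\}\le\frac32(f_j,s_j)$ for $0\le j\le\ell$ | double $\tilde\Lambda$ |
| (T2) | $\Vert B^ts_j\Vert_{\hat C^{-1}}^2\le\tilde\mu\Vert s_j\Vert_{\hat A}^2$ for $0\le j\le\ell$ | double $\tilde\mu$ |
| (T3) | $\Vert z_j\Vert_A^2\ge\tilde\lambda\Vert z_j\Vert_{\hat A}^2$ for $1\le j\le\ell$ | halve $\tilde\lambda$ |
| (T4) | $(g_0+g_\ell,\,v_\ell-v_0)\le\ell E_0$ | double $\ell$ |

If all four hold, *accept* the stage: append the iterates of its first $\ell$ cycles to the sequence $\{x_i,y_i\}$ and continue from $(u_\ell,v_\ell)$. Otherwise *reject* it: take the action of the first failed test and return to $(u_0,v_0)$.

*Remark 2.1.* The vector $\hat As_j$ is the sum of the vectors $\omega_i(f-Ax_i-By_i)$ over a cycle. Hence the tests need no action of $\hat A$, $\hat C$, or $A^{-1}$. They can be accumulated during the stage with a fixed number of stored vectors. The iterates do not change when $\hat A$ and $\hat C$ are multiplied by positive constants.

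*Remark 2.2.* The $t_j$ are the zeros of a shifted Chebyshev polynomial of the fourth kind, which is familiar from multigrid smoothing; see Lottes [11]. Our analysis assumes exact arithmetic. In floating point, a cycle is better evaluated by the three-term recurrence of [11].

We measure the error $e_i=(x-x_i,\,y-y_i)$ in the norm

$$|||e_i|||^2=\|x-x_i\|_A^2+\|y-y_i\|_C^2.$$

**THEOREM 2.1.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. For every system (1.1), all SPD matrices $\hat A,\hat C$, and every initial guess, the parameters of Algorithm 2.1 satisfy (1.6), and*

$$|||e_i|||\le(2\kappa_1K)^{c_1}\exp(-c_2\,i/\mathcal N)\,|||e_0|||,\qquad i=0,1,\dots.\tag{2.1}$$

*The rejected stages contain at most $c_3\mathcal N\log(2\kappa_1K)$ iterations altogether. Thus, for $0<\varepsilon<1$, the error is reduced by the factor $\varepsilon$ with $O(\mathcal N\log(2\kappa_1K/\varepsilon))$ iterations, all discarded ones included.*

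**THEOREM 2.2.** *Let $\kappa_1\ge2$, $K\ge2$, and an integer $N\ge1$ be given. There exist an initial guess and a system (1.1) with $n=2N+2$, $m=N+1$, $\hat A=I$, $\hat C=I$, and these values of $\kappa_1$ and $K$, such that every choice of parameters satisfying (1.6) gives*

$$|||e_N|||\ge\frac{e^{-8}}{\sqrt{6(N+1)}}\exp(-32N/\mathcal N)\,|||e_0|||.\tag{2.2}$$

*On the same example, any constant $\omega_i\equiv\omega$ and any $\tau_i$ give*

$$|||e_N|||\ge\frac1{\sqrt{3(N+1)}}\Big(\frac{\kappa_1-1}{\kappa_1+1}\Big)^N|||e_0|||.\tag{2.3}$$

*Remark 2.3.* The example is fixed before the parameters are chosen. So (2.2) covers adaptive rules obeying (1.6), even those that know the matrices and the solution. If $\varepsilon\le(\kappa_1K)^{-c}$ with a sufficiently large absolute constant $c$, the two theorems show that the optimal worst-case iteration count under (1.6) is $\Theta(\mathcal N\log(1/\varepsilon))$. By (2.3), a constant $\omega_i$ cannot reach this order when $K=o(\kappa_1^2)$.

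## 3. Analysis of the convergence rate

The substitution $x\mapsto\hat A^{1/2}x$, $y\mapsto\hat C^{1/2}y$ preserves the algorithm, the error norm, and $\lambda,\Lambda,\mu,\nu$. We may therefore assume $\hat A=I$ and $\hat C=I$, so that

$$\lambda I\le A\le\Lambda I,\qquad \|B\|^2=\mu,\qquad \nu I\le C\le(\mu/\lambda)I.$$

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$. The first lemma describes one cycle.

**LEMMA 3.1.** *Let $p(t)=\prod_{j=1}^k(1-t/t_j)$ and $r(t)=(1-p(t))/t$. Then $\sum_j1/t_j=h$, and*

$$r(t)\ge\frac{3}{4(t+h^{-1})}\quad(t>0),\qquad r(t)\le\min\Big\{h,\frac3{2t}\Big\}\quad(0<t\le L).\tag{3.1}$$

*For $t\ge0$, each partial product $\prod_{j=l}^k(1-t/t_j)$ has modulus at most $\max\{1,|p(t)|\}$.*

*Proof.* Let $t=L\sin^2\varphi$ with $0<\varphi\le\pi/2$. Comparing zeros and the value at $t=0$ gives

$$p(t)=\frac{\sin(2k+1)\varphi}{(2k+1)\sin\varphi}=1-\frac4{2k+1}\sum_{j=1}^k\sin^2j\varphi.$$

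Since $|\sin j\varphi|\le j\sin\varphi$, we have $1-p(t)\le ht$. Letting $\varphi\to0$ gives $\sum_j1/t_j=-p'(0)=h$.

Next use $\sin\varphi\ge2\varphi/\pi$. If $p(t)<0$, then $(2k+1)\varphi>\pi$, so $p(t)\ge-1/2$. This proves the upper bound in (3.1). If $t_1<t\le L$ and $p(t)>0$, then $(2k+1)\varphi>2\pi$, so $p(t)\le1/4$. For $t>L$ we have $p(t)<0$, because $k$ is odd. For $t\le t_1$ we have $p(t)\le e^{-ht}\le(1+ht)^{-1}$. Together these give the lower bound.

Finally, $|1-t/t_j|\le1$ exactly when $t_j\ge t/2$. In the order $j=k,\dots,1$, the factors of modulus at most one therefore come first. The last assertion follows. □

Within a stage put $R=r(A)$, $Q=A+h^{-1}I$, and $P_j=(f_j,s_j)$. By Lemma 3.1, $R$ is SPD and $R^{-1}\le\frac43Q$, whether or not the estimates $\tilde\lambda,\tilde\Lambda,\tilde\mu$ are correct. The cycles satisfy

$$s_j=Rf_j,\qquad g_{j+1}=g_j+B^ts_j,\qquad f_{j+1}=f_j-As_j-\tau Bg_{j+1}.\tag{3.2}$$

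The quantity $E_j$ is the usual energy of a leapfrog scheme. We compare it with

$$D(u,v)=\|f-Au-Bv\|_{Q^{-1}}^2+\tau\|B^tu-g\|^2,\qquad D_j=D(u_j,v_j).$$

**LEMMA 3.2.** *In every stage,*

$$E_{j-1}-E_j=\tfrac12\|z_j\|_A^2,\qquad 1\le j\le\ell.\tag{3.3}$$

*If (T1) and (T2) hold, then for $0\le j\le\ell$,*

$$\|s_j\|_Q^2\le3P_j,\qquad \tau\|B^ts_j\|^2\le\frac{\|s_j\|^2}{3h}\le\frac{P_j}2,\qquad E_j\lesssim D_j\lesssim E_j.\tag{3.4}$$

*Proof.* The symmetry of $R$ and (3.2) give

$$P_j-P_{j-1}=(f_j-f_{j-1},z_j)=-(As_{j-1},z_j)-\tau(g_j,g_{j+1}-g_{j-1}).$$

Substituting $2(As_{j-1},z_j)=\|z_j\|_A^2+\|s_{j-1}\|_A^2-\|s_j\|_A^2$ yields (3.3).

The first two estimates in (3.4) follow directly from the tests. The first of them and $P_j\le\|f_j\|_{Q^{-1}}\|s_j\|_Q$, together with $R\ge\frac34Q^{-1}$, give

$$\tfrac34\|f_j\|_{Q^{-1}}^2\le P_j\le3\|f_j\|_{Q^{-1}}^2.$$

With $\bar g=g_j+\frac12B^ts_j$ we have

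$$E_j=P_j-\tfrac12\|s_j\|_A^2-\tfrac\tau4\|B^ts_j\|^2+\tau\|\bar g\|^2,$$

and hence $\frac18P_j+\tau\|\bar g\|^2\le E_j\le P_j+\tau\|\bar g\|^2$. Since $\tau\|\bar g-g_j\|^2\le P_j/8$, the last claim follows. □

The next lemma shows that the four tests force a fixed reduction of the energy.

**LEMMA 3.3.** *There is an absolute constant $\eta\in(0,1)$ such that $E_\ell\le(1-\eta)E_0$ in every accepted stage.*

*Proof.* Set

$$\Delta=E_0-E_\ell=\frac12\sum_{j=1}^\ell\|z_j\|_A^2,\qquad S=\sum_{j=0}^{\ell-1}\|s_j\|_Q.$$

By Lemma 3.2, $0\le\Delta\le E_0$ and $D_j\lesssim E_0$ for $0\le j\le\ell$.

We first bound $S$. For $1\le j\le\ell-1$, (3.2) gives

$$f_{j+1}-2f_j+f_{j-1}=-A(2s_j-z_j)-\tau BB^ts_j,$$

which is the same as

$$4f_j-2As_j-\tau BB^ts_j=R^{-1}(z_j+z_{j+1})-Az_j.$$

Take the inner product with $s_j$. By (T1) and (3.4), the left side is at least $\frac12P_j\ge\frac16\|s_j\|_Q^2$. The right side is at most $(\frac43\|z_j+z_{j+1}\|_Q+\|z_j\|_Q)\|s_j\|_Q$. Thus

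$$\|s_j\|_Q\le14\|z_j\|_Q+8\|z_{j+1}\|_Q.$$

The term $j=0$ is covered by $s_0=z_1-s_1$, since $\ell\ge2$. As $h^{-1}=\ell\tilde\lambda$, test (T3) gives $\|z_j\|_Q^2\le(1+\ell)\|z_j\|_A^2$. The Cauchy–Schwarz inequality now yields

$$S\lesssim\sum_{j=1}^\ell\|z_j\|_Q\lesssim\ell\sqrt\Delta.\tag{3.5}$$

Next consider the Lagrangian $\Psi(u,v)=\frac12(Au,u)-(f,u)+(B^tu-g,v)$, and put $\Psi_j=\Psi(u_j,v_j)$. Updating first $u$ and then $v$, we find

$$\Psi_{j+1}-\Psi_j=-P_j+\tfrac12\|s_j\|_A^2+\tau\|g_{j+1}\|^2.$$

Therefore, for $j<\ell$ and with an absolute constant $c$,

$$\begin{aligned}E_j&=\Psi_{j+1}-\Psi_j+2P_j-\|s_j\|_A^2-\tau(B^ts_j,g_{j+1})\\&\le\Psi_{j+1}-\Psi_j+c\sqrt{E_0}\,\|s_j\|_Q.\end{aligned}$$

Here we used (3.4) and $D_j,D_{j+1}\lesssim E_0$. Because $\Psi$ is quadratic, the trapezoidal rule is exact:

$$\Psi_\ell-\Psi_0=\tfrac12(g_0+g_\ell,v_\ell-v_0)-\tfrac12(f_0+f_\ell,u_\ell-u_0).$$

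The first term is at most $\frac12\ell E_0$ by (T4), and the modulus of the second is $\lesssim\sqrt{E_0}\,S$. Summing over $j$ and using (3.5), we obtain

$$\ell(E_0-\Delta)\le\sum_{j=0}^{\ell-1}E_j\le\tfrac12\ell E_0+c'\ell\sqrt{E_0\Delta}$$

with an absolute constant $c'$. Since $\Delta\le\sqrt{E_0\Delta}$, this gives $\Delta\ge E_0/(2c'+2)^2$. □

It remains to show that the estimates are never corrected too far.

**LEMMA 3.4.** *Throughout Algorithm 2.1,*

$$\lambda/2\le\tilde\lambda\le\Lambda,\qquad \lambda\le\tilde\Lambda\le2\Lambda,\qquad \mu/\kappa_2\le\tilde\mu\le2\mu,\qquad \ell\lesssim\sqrt K.\tag{3.6}$$

*The number $U$ of rejected stages satisfies $U\lesssim\log(2\kappa_1K)$, and every stage has $\lesssim\mathcal N$ iterations.*

*Proof.* The initial estimates are Rayleigh quotients. Test (T1) holds if $\tilde\Lambda\ge\Lambda$, by (3.1). Test (T2) holds if $\tilde\mu\ge\mu$, and (T3) holds if $\tilde\lambda\le\lambda$. This proves the first three bounds in (3.6). In particular,

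$$\frac1{h\lambda}\ge\frac\ell2\ge1.\tag{3.7}$$

Test (T4) is examined only when the other tests hold, so Lemma 3.2 applies. Since $\ell$ is even, $u_\ell-u_0=z_1+z_3+\dots+z_{\ell-1}$. By (3.3), $\|u_\ell-u_0\|_A^2\le\ell E_0$. We also have

$$B(v_\ell-v_0)=f_0-f_\ell-A(u_\ell-u_0),\qquad A^{-1}\le\Big(1+\frac1{h\lambda}\Big)Q^{-1}.$$

With (3.7), these give

$$\nu\|v_\ell-v_0\|^2\le\|B(v_\ell-v_0)\|_{A^{-1}}^2\lesssim\frac{E_0}{h\lambda}.$$

Moreover, $\|g_0+g_\ell\|^2\lesssim E_0/\tau\lesssim h\mu E_0$. In the product of these two bounds $h$ cancels, and we get

$$(g_0+g_\ell,v_\ell-v_0)\lesssim\sqrt K\,E_0.$$

So (T4) can fail only while $\ell\lesssim\sqrt K$. This completes the proof of (3.6).

Each rejection changes one estimate by a factor two, and each estimate is monotone. The bound on $U$ therefore follows from (3.6) and $\kappa_2\le K$. Finally, $h\tilde\Lambda\le4\kappa_1/\ell$, so $k\le2+\sqrt{6\kappa_1/\ell}$ and

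$$(\ell+1)k\lesssim\ell+\sqrt{\ell\kappa_1}\lesssim\mathcal N.\qquad\square$$

*Proof of Theorem 2.1.* Lemma 3.1 and (3.7) give $0<\omega_i\le h\le1/\lambda$, so (1.6) holds. The bound on the rejected work follows from Lemma 3.4.

We follow the value of $D$ at the current iterate, computed with the current $h$ and $\tau$. In consecutive accepted stages, $E_\ell$ of one stage equals $E_0$ of the next. By Lemmas 3.2 and 3.3, a run of $J$ such stages multiplies $D$ by at most $c(1-\eta)^J$, where $c\ge1$ is absolute. A rejection leaves the iterate unchanged and alters $h$ and $\tau$ by at most a factor two, so it at most doubles $D$. After $J$ accepted stages in total, we therefore have

$$D\le c(2c)^U(1-\eta)^JD^{\rm initial}.\tag{3.8}$$

Up to an absolute factor, the same bound holds for all $D_j$ in the next accepted stage.

We now compare $D$ with the error. For a pair $(u,v)$ put $e^x=x-u$, $e^y=y-v$, $f_*=f-Au-Bv$, and $g_*=B^tu-g$. Then

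$$f_*=Ae^x+Be^y,\qquad g_*=-B^te^x,\qquad Ce^y=B^tA^{-1}f_*+g_*.$$

Since $\|A^{-1/2}BC^{-1/2}\|=1$, the quantities $|||(e^x,e^y)|||^2$ and $\|f_*\|_{A^{-1}}^2+\|g_*\|_{C^{-1}}^2$ agree up to absolute factors. By (3.6),

$$Q^{-1}\le A^{-1}\le(1+\ell\kappa_1)Q^{-1},\qquad \frac1{6K}I\le\tau C\le\frac{\ell\kappa_1\kappa_2}3I.$$

Thus $D$ and the squared error agree up to a fixed power of $2\kappa_1K$.

At an intermediate iterate of the cycle starting from $(u_j,v_j)$, the second component is still $v_j$. The residual is a partial product of $p(A)$ applied to $f_j$. By (T1),

$$\|p(A)f_j\|_{A^{-1}}^2=\|f_j\|_{A^{-1}}^2-2P_j+\|s_j\|_A^2\le\|f_j\|_{A^{-1}}^2.$$

By the last assertion of Lemma 3.1, the intermediate residual has $A^{-1}$-norm at most $\sqrt2\|f_j\|_{A^{-1}}$. The error there is hence at most an absolute multiple of the error at $(u_j,v_j)$.

If iterate $i$ lies in accepted stage $J+1$, then $i\lesssim(J+1)\mathcal N$. Also $(2c)^U$ is bounded by a fixed power of $2\kappa_1K$. Estimate (2.1) now follows from (3.8). The one extra cycle in each accepted stage increases the work by at most a factor $3/2$. □

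## 4. Analysis of the lower bound

The example for Theorem 2.2 consists of two uncoupled parts. One forces most of the sum $\sum_i\omega_i$ to come from long steps. In the other, a long step is worth no more than a step of length $K^{-1/2}$, up to a constant factor.

For the second part, let $0\le\omega_i\le1$ and $\tau_i\ge0$, and consider the scalar recurrence

$$\xi_{i+1}=(1-\omega_i)\xi_i+\omega_i\zeta_i,\qquad \zeta_{i+1}=\zeta_i-\sigma\tau_i\xi_{i+1},\qquad \xi_0=\zeta_0=1.\tag{4.1}$$

Then $q(\sigma)=\zeta_N$ is a polynomial of degree at most $N$. Define $T=\operatorname{diag}(\tau_0,\dots,\tau_{N-1})$ and the symmetric matrices $\Gamma$ and $W$ by

$$\Gamma_{ij}=\prod_{l=i+1}^j\sqrt{1-\omega_l}\quad(0\le i\le j\le N-1),\qquad W=T^{1/2}\Gamma T^{1/2}.$$

Fix $1\le l\le N-1$, and let $\Gamma'$ be the matrix obtained when $\omega_l$ is replaced by $0$. Let $Z$ be diagonal, with entries $1$ for $i<l$ and $-1$ for $i\ge l$. Then

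$$\Gamma=\frac{1+b}2\,\Gamma'+\frac{1-b}2\,Z\Gamma'Z,\qquad b=\sqrt{1-\omega_l}.\tag{4.2}$$

When all $\omega_l$ vanish, $\Gamma$ is the matrix of ones. Repeated use of (4.2) thus shows that $\Gamma$ is positive semidefinite.

**LEMMA 4.1.** *We have $q(\sigma)=\det(I-\sigma W)$. If all $\omega_l<1$, there are real numbers $b_j,\theta_j$ with $\sum_j|b_j|\le1$ such that*

$$\frac{\Gamma_{0,N-1}}{q(\sigma)}=\sum_j\frac{b_j}{1-\sigma\theta_j}.\tag{4.3}$$

*Proof.* By continuity we may assume that all $\omega_l<1$. Put $w_i=\xi_{i+1}$ and $\boldsymbol\tau=(\tau_0,\dots,\tau_{N-1})^t$. Induction in (4.1) gives

$$\zeta_i=1-\sigma\sum_{j<i}\tau_jw_j,\qquad \zeta_i-w_i=-\sigma\sum_{j<i}\tau_j\Gamma_{ji}^2w_j.$$

Hence $(I+\sigma V)w=\mathbf 1$, where $V$ is strictly lower triangular with $V_{ij}=\tau_j(1-\Gamma_{ji}^2)$ for $j<i$. It follows that

$$q=1-\sigma\boldsymbol\tau^tw=\det(I+\sigma V-\sigma\mathbf 1\boldsymbol\tau^t),\qquad (I+\sigma V-\sigma\mathbf 1\boldsymbol\tau^t)w=q\mathbf 1.$$

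With $\Pi=\operatorname{diag}(\Gamma_{0i})$, a comparison of entries shows that $\mathbf 1\boldsymbol\tau^t-V=\Pi\Gamma T\Pi^{-1}$. This proves the determinant formula.

Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the coordinate vectors. Since $\Pi^{-1}\mathbf 1=\Gamma\mathbf e_{N-1}/\Gamma_{0,N-1}$ and $w_0=1$, we also obtain

$$\frac{\Gamma_{0,N-1}}{q}=\mathbf e_0^t(I-\sigma\Gamma T)^{-1}\Gamma\mathbf e_{N-1}=\big(\Gamma^{1/2}\mathbf e_0,\ (I-\sigma\Gamma^{1/2}T\Gamma^{1/2})^{-1}\Gamma^{1/2}\mathbf e_{N-1}\big).$$

Both $\Gamma^{1/2}\mathbf e_0$ and $\Gamma^{1/2}\mathbf e_{N-1}$ are unit vectors, so the spectral theorem gives (4.3). □

We shall average $\log|q|$ against a Marchenko–Pastur distribution. Let $\varrho$ be the probability measure on $[1,K]$ given by

$$s=1+(K-1)u,\qquad d\varrho=\frac2\pi\sqrt{\frac{1-u}{u}}\,du,\qquad 0<u<1.$$

By Lemma 4.1,

$$\mathcal I:=\int\log|q(1/s)|\,d\varrho(s)=\operatorname{tr}F(W),\qquad F(t)=\int\log|1-t/s|\,d\varrho(s).$$

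**LEMMA 4.2.** *If $K\ge2$ and all $\omega_l<1$, then $\mathcal I\ge\log\Gamma_{0,N-1}-8$.*

*Proof.* Boole's identity [2] states that, for positive $b_j$, real $\theta_j$, and $a>0$, the set of real $s$ with $|\sum_jb_j/(s-\theta_j)|>a$ has length $2\sum_jb_j/a$. Splitting into positive and negative coefficients shows that the length is at most $4/a$ when the $b_j$ are real and $\sum_j|b_j|\le1$.

Put $X(s)=\Gamma_{0,N-1}/|q(1/s)|$. By (4.3), $X(s)\le K|\sum_jb_j/(s-\theta_j)|$ on $[1,K]$. In the variable $u$, the set $\{X>a\}$ thus has length at most $4K/((K-1)a)\le8/a$. The density of $\varrho$ is at most $(2/\pi)u^{-1/2}$, so

$$\varrho\{X>a\}\le\frac4\pi\sqrt{8/a}\le4a^{-1/2}.$$

Consequently $\int\log X\,d\varrho\le\int_1^\infty4a^{-3/2}\,da=8$. □

The following lemma is the main step. Its use of (4.2) adapts the monotonicity lemma of Hundertmark, Lieb, and Thomas [9] for exponential kernels, in the averaging form of [8].

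**LEMMA 4.3.** *Let $K\ge2$ and $\Sigma=\sum_{i=0}^{N-1}\min\{\omega_i,K^{-1/2}\}$. Then*

$$\max_{1/K\le\sigma\le1}|q(\sigma)|\ge e^{-8-8\Sigma}.$$

*Proof.* The density of $\varrho$ in the variable $u$ has the Stieltjes transform $2(1-\sqrt{1-1/z})$. Its logarithmic potential $G(v)=\int\log|v-u|\,d\varrho$ is therefore continuous, with

$$G'(v)=2\quad(0<v<1),\qquad G'(v)=2-2\sqrt{1-1/v}\quad(v<0\text{ or }v>1).$$

Up to an additive constant, $F(t)=G((t-1)/(K-1))$. For $t\ge0$ define

$$\psi(t)=2\int_0^{\delta(t)}\sqrt{1+1/v}\,dv,\qquad \delta(t)=\frac{\max\{1-t,0\}}{K-1}.$$

Then $\Phi=F-\psi$ has derivative $2/(K-1)$ on $[0,K]$, and its derivative decreases beyond $K$. Thus $\Phi$ is concave. The function $\psi$ is nonincreasing, and

$$0\le\psi(t)\le\psi(0)\le\frac{4\sqrt K}{K-1}\le\frac8{\sqrt K}.$$

Replace one parameter $\omega_l$, $l\ge1$, by zero, and let $W'$ be the new matrix. By (4.2), $W$ is a convex combination of $W'$ and $ZW'Z$. The trace of a concave function is concave on symmetric matrices, so

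$$\operatorname{tr}\Phi(W)\ge\operatorname{tr}\Phi(W').$$

In the partition defined by $Z$, the matrix $W-W'$ has zero diagonal blocks and off-diagonal blocks of rank at most one. It therefore has at most one positive eigenvalue. With eigenvalues in increasing order, Weyl's inequality gives $\lambda_j(W)\le\lambda_{j+1}(W')$, and hence

$$\operatorname{tr}\psi(W)\ge\operatorname{tr}\psi(W')-\psi(0).$$

Adding the two inequalities, we get

$$\operatorname{tr}F(W)\ge\operatorname{tr}F(W')-8K^{-1/2}.\tag{4.4}$$

Apply (4.4) successively to each $\omega_l>K^{-1/2}$. The parameter $\omega_0$ does not affect $q$ and may be set to zero at no cost. The remaining parameters are at most $2^{-1/2}$, so they satisfy $\frac12\log(1-\omega_l)\ge-\omega_l$. Lemma 4.2, applied to the modified sequence, now gives

$$\mathcal I\ge-8-\sum_{\omega_l\le K^{-1/2}}\omega_l-8\sum_{\omega_l>K^{-1/2}}K^{-1/2}\ge-8-8\Sigma.$$

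The lemma follows because $\varrho$ is a probability measure on $[1,K]$. □

*Proof of Theorem 2.2.* Let $a_0,\dots,a_N$ and $\sigma_0,\dots,\sigma_N$ be the affine images of the points $\cos(l\pi/N)$ in $[1,\kappa_1]$ and $[1/K,1]$, respectively. Take $f=0$, $g=0$, and

$$A=\begin{pmatrix}I&0\\0&\operatorname{diag}(a_l)\end{pmatrix},\qquad B=\begin{pmatrix}\operatorname{diag}(\sqrt{\sigma_l})\\0\end{pmatrix},$$

$$x_0=\begin{pmatrix}-\mathbf 1\\(a_l^{-1/2})_l\end{pmatrix},\qquad y_0=(\sigma_l^{-1/2})_l.$$

Then $\lambda=\mu=1$, $\Lambda=\kappa_1$, $\nu=1/K$, and $|||e_0|||^2=3(N+1)$.

The $l$th components of $-x_i$ and $\sqrt{\sigma_l}\,y_i$ obey (4.1) with $\sigma=\sigma_l$. The second block of $x_0$ is multiplied componentwise by $p_N(a_l)$, where $p_N(t)=\prod_{i<N}(1-\omega_it)$. Hence

$$|||e_N|||^2\ge\sum_lq(\sigma_l)^2+\sum_lp_N(a_l)^2.\tag{4.5}$$

Both $1$ and $\kappa_1$ are among the $a_l$, and $\max\{|1-\omega|,|1-\omega\kappa_1|\}\ge(\kappa_1-1)/(\kappa_1+1)$. This proves (2.3).

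Now assume (1.6). Write a polynomial of degree at most $N$ as $P=\sum''_j\beta_jT_j$, where $T_j$ is the Chebyshev polynomial of the first kind and the primes halve the first and last terms. The Cauchy–Schwarz inequality and discrete orthogonality give

$$\max_{[-1,1]}|P|^2\le N{\sum_j}''\beta_j^2=2{\sum_l}''P(\cos(l\pi/N))^2.$$

Thus (4.5) implies

$$|||e_N|||\ge\frac{|||e_0|||}{\sqrt{6(N+1)}}\max\Big\{\max_{[1,\kappa_1]}|p_N|,\ \max_{[1/K,1]}|q|\Big\}.\tag{4.6}$$

If $\max_{[1,\kappa_1]}|p_N|\ge1$, then (2.2) follows. Otherwise $|p_N|\le1$ on all of $[0,\kappa_1]$, because $0\le\omega_i\le1$. The extremal growth property of Chebyshev polynomials then gives

$$\prod_{i<N}(1+\omega_i\sqrt K)=p_N(-\sqrt K)\le T_N\Big(1+\frac{2\sqrt K}{\kappa_1}\Big)\le\exp\Big(\frac{2NK^{1/4}}{\kappa_1^{1/2}}\Big).$$

Since $\log(1+t)\ge(\log2)\min\{t,1\}$ for $t\ge0$, it follows that

$$\Sigma\le\frac{3N}{\kappa_1^{1/2}K^{1/4}}.$$

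We also have $\Sigma\le N/K^{1/2}$ by definition. Therefore $\Sigma\,\mathcal N\le4N$, and (2.2) follows from (4.6) and Lemma 4.3. □

We close with some comments on the scope of the results. With Chebyshev parameters, each part of the example could be solved on its own, with order $\kappa_1^{1/2}$ for one and $K^{1/2}$ for the other. The larger term $\kappa_1^{1/2}K^{1/4}$ arises because they must share the parameters $\omega_i$. For $K=\kappa_1$, the optimal order under (1.6) is thus $\kappa_1^{3/4}$, so Young's square-root acceleration does not carry over to this class.

Theorem 2.2 prescribes $\kappa_1$ and $K$. If only $\kappa_1$ and $\kappa_2$ are prescribed, (1.5) matches the order $\sqrt{\kappa_1\kappa_2}$ of [12] when $\kappa_2\ge\kappa_1$. We do not know whether the right side of (1.5) is sharp for $\kappa_2\ll\kappa_1$, or whether parameters violating (1.6) can do better. Theorem 2.1 concerns a new parameter rule, and so does not decide whether the particular rule of [5] converges without its scaling assumption. The absolute constants have not been optimized, and we make no claim about numerical performance.
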